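# A Sharp Sampling Threshold for the Path Feasibility Governor on a Class of Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Path Feasibility Governor of Zhang, Liu and Liao-McPherson guides a predictive controller along a path among obstacles. We ask when one horizon, independent of the obstacles, makes its region of attraction contain every state from which a sampled input reaches the target with clearance $\epsilon$ and with relative slack $\delta$ in the other constraints. We consider vehicles with at least two axes, each a box-constrained integrator chain, whose lowest order is $n\ge2$. The terminal set is convex for each reference, and $\delta$ and the sampling period $h$ are small. Such a horizon exists if $\epsilon$ exceeds a constant multiple of $h^n(h+\delta)^{1-n/2}$. None exists below a smaller multiple of this quantity, provided that $n=2$ or that two axes of order $n$ have symmetric input bounds. The obstruction is an arbitrarily long corridor that the vehicle can traverse, but in which no sampled input can delay it by half a sample. For $\delta=\epsilon$, the critical clearance is of order $h^2$ for the linearized quadrotor of Zhang et al., and of order $h^{5/2}$ for the same quadrotor at fixed altitude.

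## I. Introduction

Model predictive control (MPC) commonly certifies safety by ending each prediction near an equilibrium. The Path Feasibility Governor (PathFG) [1] moves that equilibrium along a planned path, so the prediction need not reach the final target. Its authors describe the resulting region of attraction (ROA) as the largest that the constraints allow. However, this region still depends on the horizon, because the first prediction must reach some terminal set. Roughly speaking, a moving vehicle belongs to it only if the vehicle can brake.

Related schemes share this requirement. The terminal set feasibility governor [2], MPC with an embedded shortest path planner [3], and the reference governor of [4] all assume a feasible initialization. La Rocca et al. [5] adopt as an assumption that every viable state of their discrete-time model can reach an equilibrium.

The classical reason to expect that a vehicle can brake is time scaling [6]: following the same curve more slowly takes less input. Donald et al. [7] combine time scaling with piecewise constant accelerations to plan for a double integrator, allowing a small error in the initial state. An MPC controller, by contrast, must start from the exact state, and it can change its input only at the sampling instants.

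Approximation theory measures the cost of this restriction when the timing is prescribed. Under hard input bounds, piecewise constant inputs generally give only second-order accuracy [8]. For periodic functions, Babenko [9] obtained the rate $h^n\eta^{1-n/2}$ for splines of degree $n$ whose $n$th derivative may exceed the bound by a fraction $\eta\gg h^2$. (We quote this rate from memory and do not use it in the proofs.) These results do not decide whether a vehicle can brake. Its original motion is already a spline, its timing is free, and slowing down releases input.

In this work, we determine the clearance needed for braking. For the vehicles specified in Assumptions 1 and 3, and for small $h$ and $\delta$, it is
$$\epsilon_*(h,\delta)\triangleq h^n(h+\delta)^{1-n/2}\tag{1}$$
up to constant factors. Above this clearance, the PathFG captures all states that can reach the target with the given margins, using a horizon independent of the obstacles. Below it, a corridor can lock the vehicle to the sampling clock, and no such horizon exists with convex terminal sets. To our knowledge, both the threshold and the locking example are new.

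Section II states the problem and Section III recalls the controller. Section IV contains the theorems, which Section V applies to the quadrotor of [1]. The proofs are in the Appendix.

*Notation*: $\mathcal B_\epsilon(p)$ is the closed Euclidean ball of radius $\epsilon$ about $p$. Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on the vehicle. They may change from line to line. Statements about highest derivatives hold almost everywhere.

## II. Problem Formulation

Consider a vehicle with position $p\in\mathbb R^d$ and dynamics
$$p_i^{(n_i)}=u_i,\qquad i=1,\dots,d.\tag{2}$$
The state $x$ collects the derivatives $p_i^{(j)}$ with $0\le j<n_i$, and $\bar x_r$ is the state of rest at position $r$. The derivatives and inputs are constrained by
$$Dp\triangleq\big(p_i^{(j)}\big)_{1\le i\le d,\ 1\le j\le n_i}\in\mathcal Z.$$

**Assumption 1.** We have $d\ge2$ and $n\triangleq\min_i n_i\ge2$. The set $\mathcal Z$ is a product of compact intervals, each with $0$ in its interior.

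An *environment* $\mathcal F\subset\mathbb R^d$ is a compact box from which finitely many open convex obstacles have been removed. The conditions $p\in\mathcal F$ and $Dp\in\mathcal Z$ define compact state and input sets $\mathcal X$ and $\mathcal U$.

A trajectory is *sampled* if its input is constant on each interval $[kh,(k+1)h)$. A sampled trajectory is *admissible* if $x(kh)\in\mathcal X$ and $u(kh)\in\mathcal U$ for all $k$, as in [1]. At time $t$, a trajectory has *clearance* $\epsilon$ if $\mathcal B_\epsilon(p(t))\subseteq\mathcal F$, and *slack* $\delta$ if $Dp(t)\in(1-\delta)\mathcal Z$.

Let $\mathcal R_\epsilon\triangleq\{r\mid\mathcal B_\epsilon(r)\subseteq\mathcal F\}$. For $r\in\mathcal R_\epsilon$, let $\mathcal V_{\epsilon,\delta}(r)$ be the set of states from which a sampled trajectory reaches $\bar x_r$ in finite time, with clearance $\epsilon$ and slack $\delta$ at all times. The duration of this trajectory is unrestricted.

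*Objective*: find the triples $(h,\delta,\epsilon)$ for which a single horizon places $\mathcal V_{\epsilon,\delta}(r)$ inside the ROA of the PathFG, for every environment and target.

## III. Controller Design

### A. MPC

Let $x_{k+1}=f(x_k,u_k)$ be the exact discretization of (2). At state $x$ and reference $r$, the controller solves the optimal control problem (OCP)
$$\begin{gathered}\min_{\xi,\mu}\ V(\xi_N,r)+\sum_{i=0}^{N-1}\ell(\xi_i,\mu_i,r)\\ \text{s.t.}\quad \xi_0=x,\quad \xi_{i+1}=f(\xi_i,\mu_i),\quad \xi_i\in\mathcal X,\quad \mu_i\in\mathcal U,\quad(\xi_N,r)\in\mathcal T\end{gathered}\tag{3}$$
and applies the first input. Let $\Gamma_N$ be the set of pairs $(x,r)$ for which (3) is feasible.

**Assumption 2.**

A) The costs $\ell$ and $V$ are continuous and at least $\gamma(\|x-\bar x_r\|)$ for some $\gamma\in\mathcal K_\infty$, and $V(\bar x_r,r)=0$.

B) The set $\mathcal T\subseteq\mathcal X\times\mathcal R_\epsilon$ is compact. A terminal law with values in $\mathcal U$ leaves it invariant and decreases $V$ by at least $\ell$ per step.

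C) For $r\in\mathcal R_\epsilon$, the pair $(\bar x_r,r)$ is interior to $\mathcal T$ relative to $\mathcal X\times\mathcal R_\epsilon$.

D) Each slice $\{x\mid(x,r)\in\mathcal T\}$ is convex.

The quadratic costs and ellipsoidal terminal sets of [1, Sec. VI] are of this type. Here the ingredients may depend arbitrarily on the environment, the horizon and the sampling period. Part D is used only in Theorem 3.

### B. Path Feasibility Governor

The planner supplies a continuous path $\pi\colon[0,1]\to\mathcal R_\epsilon$ with $(x_0,\pi(0))\in\Gamma_N$ and $\pi(1)=r$. Let $\mathcal D_N(r)$ be the set of states $x_0$ for which such a path exists. This is the ROA identified in [1].

Starting from $s_0=0$, the PathFG passes the reference $\pi(s_k)$ to (3). It then uses the optimal final state $\xi^*_{N|k}$ to set
$$s_{k+1}=\max\{s\in[0,1]\mid(\xi^*_{N|k},\pi(s))\in\mathcal T\}.$$

**Proposition 1 (Convergence).** Under Assumptions 1 and 2, the closed loop from any $x_0\in\mathcal D_N(r)$ is admissible and converges to $\bar x_r$.

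*Proof.* See Appendix A. ∎

This is the conclusion of [1], which additionally assumes a uniformly continuous optimal cost. We include a short proof to avoid checking that assumption among obstacles.

## IV. Theoretical Analysis

We first show that a clearance of order (1) suffices.

**Theorem 1 (Sufficient Clearance).** Let Assumptions 1 and 2 hold. There are $C_1,h_0>0$, depending only on the vehicle, such that if $h,\delta\in(0,h_0]$,
$$\epsilon\ge C_1\epsilon_*(h,\delta)\qquad\text{and}\qquad Nh\ge C_1\log(1/\delta),$$
then $\mathcal V_{\epsilon,\delta}(r)\subseteq\mathcal D_N(r)$ for every environment and every $r\in\mathcal R_\epsilon$.

*Proof.* See Appendix B. ∎

The matching lower bound needs one more condition on the vehicle.

**Assumption 3.** Either $n=2$, or two axes of order $n$ have input intervals symmetric about $0$.

**Theorem 2 (Locking).** Let Assumptions 1 and 3 hold. There are constants $v,c_2,h_0>0$ and linear coordinates $(y,z)$ on the plane of two axes, depending only on the vehicle, with the following property. For all $h,\delta\in(0,h_0]$, there are a periodic function $Z$, a half-width $w\ge c_2\epsilon_*(h,\delta)$ and a state $x_0$ such that:

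A) The motion $y=vt$, $z=Z(vt)$, with the other axes at rest, is a sampled trajectory from $x_0$ with slack $\delta$.

B) For any $T>0$, consider a sampled trajectory from $x_0$ that satisfies $Dp\in\mathcal Z$ and $|z-Z(y)|\le w$ at the sampling instants in $[0,T+1]$. Then
$$|y(t)-vt|<vh/2\qquad\text{for all }t\in[0,T].$$

*Proof.* See Appendix C. ∎

Theorem 2 concerns every controller with sampling period $h$. However long the corridor is, the vehicle cannot accumulate a delay of half a sample in it. This limits the ROA as follows.

**Theorem 3 (Necessary Clearance).** Let Assumptions 1 and 3 hold. There are $c_3,h_0>0$, depending only on the vehicle, with the following property. Suppose that $h,\delta\in(0,h_0]$ and $0<\epsilon\le c_3\epsilon_*(h,\delta)$. Then for every $N$ there are an environment, a target $r$ and a state $x_0\in\mathcal V_{\epsilon,\delta}(r)$ such that, for every MPC design satisfying Assumption 2,
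$$(x_0,r')\notin\Gamma_N\qquad\text{for all references }r'.$$
In particular, $x_0\notin\mathcal D_N(r)$. The trajectory from $x_0$ to $\bar x_r$ can be chosen with duration $O(Nh+1)$.

*Proof.* See Appendix D. ∎

Thus, below the threshold, the horizon must in the worst case cover a fixed fraction of a long maneuver. Changing the planner or the reference update does not help.

Using a single margin for all constraints gives a simpler statement.

**Corollary 1 (Single Margin).** Let Assumptions 1–3 hold, and let $h$ and $\delta=\epsilon$ be sufficiently small. A horizon meeting the objective of Section II exists if $\epsilon\ge Ch^{1+n/2}$, and none exists if $\epsilon\le ch^{1+n/2}$.

*Proof.* We always have $\epsilon_*(h,\epsilon)\le h^{1+n/2}$. If $\epsilon\le h$, we also have $\epsilon_*(h,\epsilon)\ge2^{1-n/2}h^{1+n/2}$. ∎

**Remark 1 (The Exponent).** Informally, a delay moves an input switch off the sampling grid and leaves an error of order $h^2$ in the derivative of order $n-2$. With spare input $\eta$, cancelling it takes time $h/\sqrt\eta$, during which the position drifts by $h^n\eta^{1-n/2}$. Braking releases input. For $n\ge3$, however, our corridor limits $\eta$ to order $h+\delta$ until the delay reaches half a sample.

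**Remark 2 (Terminal Sets).** Theorem 3 needs some restriction such as Assumption 2D. Otherwise the entire maneuver could be stored in the terminal set.

## V. Motion Planning for a Quadrotor

In the linearized quadrotor of [1, Sec. VI-B], each horizontal acceleration is proportional to an attitude angle whose rate is an input. The vertical acceleration is proportional to the thrust deviation. We omit the yaw, which is decoupled and does not enter the obstacle constraints.

The bounds on velocity, attitude, angular rate and thrust then give Assumption 1 with orders $(3,3,2)$. The angular rate bounds are symmetric, so Assumption 3 also holds when the vertical axis is removed. Theorems 1 and 3 give the following critical clearances, up to constants, as $h\to0$.

| Vehicle | Orders | $0<\delta\le h$ | Small fixed $\delta$ |
|---|---|---|---|
| Quadrotor of [1] | $(3,3,2)$ | $h^2$ | $h^2$ |
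| The same at fixed altitude | $(3,3)$ | $h^{5/2}$ | $h^3$ |
| Planar vehicle with symmetric snap bounds | $(4,4)$ | $h^3$ | $h^4$ |

For the full quadrotor, reserving a small fraction of the input does not change the order of the threshold. The cause is the zero at $-1$ of the sampled double integrator [10], which the corridor excites when the vehicle is delayed.

These statements are asymptotic. We have not computed the constants, and we make no claim about the particular period $h=0.1$ s used in [1].

## VI. Conclusion

For the integrator chains of Assumptions 1 and 3, with convex terminal sets and small $h$ and $\delta$, the maximal ROA property of the PathFG has a sharp range of validity. An obstacle-independent horizon captures all states that can reach the target with clearance above a constant multiple of $h^n(h+\delta)^{1-n/2}$, and this order cannot be lowered. The threshold remains open when $n\ge3$ and Assumption 3 fails, where only Theorem 1 applies. Our corridors use many obstacles, so bounds in terms of their number are also of interest.

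## Appendix

Throughout, $h$ and $\delta$ are smaller than a suitable constant $h_0$.

### A. Proof of Proposition 1

Shifting the previous solution and appending the terminal law gives a feasible solution at each step. The sequence $s_k$ is nondecreasing, so it has a limit $s_\infty$. Put $r_k=\pi(s_k)$ and $r_\infty=\pi(s_\infty)$, and let $J_k$ be the optimal cost. The shifted solution, together with the uniform continuity of $\ell$ and $V$ on compact sets, gives
$$J_{k+1}\le J_k-\ell(x_k,u_k,r_k)+o(1).$$
Since $J_k\ge0$, the stage cost tends to zero along a subsequence.

Along this subsequence, $x_k\to\bar x_{r_\infty}$, so eventually $(x_k,r_k)\in\mathcal T$ and $J_k\le V(x_k,r_k)\to0$. Hence $\xi^*_{N|k}\to\bar x_{r_\infty}$ as well. Assumption 2C now gives an $\alpha>0$ such that $s_{k+1}\ge\min\{1,s_\infty+\alpha\}$ for some $k$. This forces $s_{k+1}=1$. From then on the $o(1)$ term is absent, so the stage costs are summable and $x_k\to\bar x_r$. ∎

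### B. Proof of Theorem 1

The proof has two stages. Lemma 3 brakes a vehicle that has enough slack for one unit of time. Lemma 4 creates this slack when $\delta<h$. Both stages first make a position error of order $h^2$, which is then reduced by Lemma 2.

Scalar calculations refer to one axis, of order $\nu\ge n$. Changes of timing are common to all axes. Note that changing $Dp$ by a vector of size $a$ reduces the slack by at most $Ca$.

**Lemma 1 (Small Corrections).** A sampled input steers any state $x$ of (2) to $0$ in a time $t_{\rm b}\in[1/2,1]\cap h\mathbb Z$ that is independent of $x$. The input and the state are $O(\|x\|)$ throughout.

*Proof.* Let $\bar n=\max_in_i$. Hold the input constant on $\bar n$ intervals whose common length is a multiple of $h$ in $[1/(2\bar n),1/\bar n]$. The corresponding discretization of (2) is controllable, uniformly over this compact range of lengths. ∎

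We use the following standard facts about splines [11], [12]. Let $B_\nu$ be the cardinal B-spline of degree $\nu$, supported on $[0,\nu+1]$. Its integer translates are nonnegative and sum to one. The sampled trajectories of an axis of order $\nu$ are exactly the functions $p(t)=\sum_kc_kB_\nu(t/h-k)$, and
$$p^{(j)}(t)=\sum_k\nabla^jc_k\,B_{\nu-j}(t/h-k),\qquad\nabla c_k\triangleq\frac{c_k-c_{k-1}}h.\tag{4}$$
The map $Q\mapsto\sum_kQ(k)B_\nu(\cdot-k)$ is a bijection of the polynomials of degree at most $\nu$.

The next lemma is a causal form of standard quasi-interpolation.

**Lemma 2 (Coarse Correction).** Let $e\in C^{\nu-2}(\mathbb R)$ vanish for $t\le0$, and let $L\le1$ be a positive multiple of $h$. Let $\|e\|_t$ be the maximum of $|e|,\dots,|e^{(\nu-2)}|$ on $[t-(2\nu+1)L,t]$. There is a sampled trajectory $g$ with zero initial state such that
$$|g(t)-e(t)|\le CL^{\nu-2}\|e\|_t,\qquad|g^{(j)}(t)|\le CL^{-2}\|e\|_t\quad(1\le j\le\nu).$$

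*Proof.* The polynomial bijection above commutes with integer shifts. By Lagrange interpolation, its inverse therefore has the form $Q\mapsto\sum_{i=0}^\nu a_iQ(\cdot-i)$. Set
$$g(t)=\sum_k\sum_{i=0}^\nu a_i\,e\big((k-i)L\big)\,B_\nu(t/L-k).$$
The knots of $g$ lie in $h\mathbb Z$, and $g$ vanishes for $t\le0$. The map $e\mapsto g$ reproduces polynomials of degree at most $\nu$, and at time $t$ it uses only the stated window.

Let $Q$ be the Taylor polynomial of $e$ at $t$ of degree $\nu-3$, with $Q=0$ if $\nu=2$. On the window, $|e-Q|\le CL^{\nu-2}\|e\|_t$. Thus $|g^{(j)}(t)-Q^{(j)}(t)|\le CL^{\nu-2-j}\|e\|_t$ for $0\le j\le\nu$, and both bounds follow. ∎

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

**Lemma 3 (Braking).** Let a trajectory $p$ have slack $0$ on $[0,\infty)$ and slack $\eta\in[h^{3/2},1/2]$ on $[0,1]$. There is a sampled trajectory with the same initial state that has slack $0$, stays within $Ch^n\eta^{1-n/2}$ of the curve $p([0,\infty))$, and is at rest after time $C\log(1/\eta)$.

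*Proof.* *Step 1: time scaling.* Fix a smooth nondecreasing $\Psi$ with $\Psi(a)=a$ on $[0,1/2]$ and $\Psi=1$ on $[2,\infty)$. For small $\lambda>0$, define
$$\sigma(t)=\Psi\big(\lambda\eta\chi(t)e^{\lambda t}\big),\qquad\tau(t)=\int_0^t(1-\sigma),\qquad q=p\circ\tau.$$
The derivatives of $\sigma$ are $O(\lambda\eta)$ on $[0,1]$. On $[1,\infty)$ they are $O(\lambda\sigma)$, and $\sigma\ge\lambda\eta$. The chain rule gives
$$q^{(j)}=(1-\sigma)^jp^{(j)}(\tau)+O\Big(\max_{1\le i<\nu}|\sigma^{(i)}|\Big),\qquad1\le j\le\nu.$$
Hence $q$ has slack $(1-C\lambda)\eta$ on $[0,1]$ and slack $(1-C\lambda)\sigma$ afterwards. Fix $\lambda$ so that $C\lambda\le1/2$. Then $q$ has slack $\lambda\eta/2$ throughout and has the initial state of $p$. It is at rest after a time $T=O(\log(1/\eta))$.

*Step 2: sampling.* Put $a=q^{(\nu-1)}$. Let $\hat a$ be the continuous piecewise linear function with nodal values
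$$\hat a(0)=a(0),\qquad\hat a(kh)=\frac1h\int_{kh-h/2}^{kh+h/2}a\quad(k\ge1).$$
Its values are averages of $a$, and its slopes are averages of $\dot a$. For the first slope, this follows from $h^{-2}\int_{h/2}^{3h/2}t\,dt=1$.

Let $\psi(t)=\int_0^t(\hat a-a)$. For $k\ge1$, the trapezoidal rule gives
$$\psi(kh)=\int_0^{h/2}\big(a(0)-a\big)+\int_{kh-h/2}^{kh}\big(\hat a(kh)-a\big)=O(h^2).$$
Since $\dot\psi=O(h)$, we have $\psi=O(h^2)$ at all times.

Apply the input $\dot{\hat a}+\mu$ from the initial state of $q$, where $\mu$ is a sampled correction, and call the result $\hat q$. Let $(A,b)$ be the matrices of the chain and let $X$ be the state of $\hat q-q$. Then $\xi=X-b\dot\psi-Ab\psi$ satisfies
$$\dot\xi=A\xi+A^2b\psi+b\mu,\qquad\xi(0)=0.$$
On successive blocks of length $t_{\rm b}$, let $\mu$ be the input of Lemma 1 for the value of $\xi$ at the start of the block. The value at the end of each block is then due to $\psi$ alone, so $\xi$ and $\mu$ are uniformly $O(h^2)$. After time $T+2h$ we have $\dot\psi=0$, and one last block steers $X=O(h^2)$ to zero.

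Consequently $\hat q^{(j)}=q^{(j)}+O(h^2)$ for $j\le\nu-2$. The two remaining derivatives are $\hat a+O(h^2)$ and $\dot{\hat a}+O(h^2)$. Since $\eta\ge h^{3/2}$, the trajectory $\hat q$ has slack $\lambda\eta/4$.

*Step 3: correction.* Apply Lemma 2 to $e=q-\hat q$, with $L$ the least multiple of $h$ that is at least $Kh/\sqrt\eta$. The derivatives of $g$ are $O(\eta/K^2)$. For a large constant $K$, the trajectory $\hat q+g$ therefore has slack $0$. For small $h$ we have $L\le1$, so its distance from $q$ is at most
$$Ch^2L^{\nu-2}\le Ch^2L^{n-2}\le Ch^n\eta^{1-n/2}.$$
Both $e$ and $g$ vanish after time $T+C$. ∎

When $\delta$ is very small, the resampling in Step 2 costs too much. The next lemma avoids this by gradually blending a sampled trajectory with its own one-sample delay.

**Lemma 4 (Creating Slack).** Let $p$ be a sampled trajectory with slack $\delta$ on $[0,\infty)$. There is a sampled trajectory with the same initial state that has slack $0$, stays within $Ch^{1+n/2}$ of the curve $p([0,\infty))$, and has slack $ch$ on an interval $[t_1,t_1+2]$ with $t_1\le C\log(1/\delta)$.

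*Proof.* For small $\lambda\in(0,1)$, set $t_1=3+\lambda^{-1}\log(1/\delta)$ and
$$\varphi(t)=\frac1{1+e^{-\lambda(t-t_1)}},\qquad\Omega=\varphi(1-\varphi),\qquad\vartheta(t)=\chi(t-1)\varphi(t).$$
Then $\dot\varphi=\lambda\Omega$, $\varphi^{(i)}=O(\lambda^i\Omega)$ for $i\ge1$, and $\varphi\le\delta$ for $t\le3$. Both $\varphi$ and $\Omega$ change by a bounded factor on intervals of unit length.

Let $c_k$ be the coefficients of $p$, and put $\vartheta_k=\vartheta(kh)$. Let $q$ be the sampled trajectory with coefficients
$$\tilde c_k=(1-\vartheta_k)c_k+\vartheta_kc_{k-1}.$$
It agrees with $p$ on $[0,1]$, so we only consider $t\ge1$.

By (4) and downward induction from $l=\nu$, we have $\nabla^lc_k=O(1)$ for $1\le l\le\nu$. The same induction gives
$$\nabla^lc_k=p^{(l)}(t)+O(h)\quad\text{if }1\le l<\nu\text{ and }|kh-t|=O(h).\tag{5}$$
The discrete Leibniz rule reads
$$\nabla^j\tilde c_k=\nabla^jc_k-h\sum_{i=0}^j\binom ji\nabla^i\vartheta_k\,\nabla^{j-i+1}c_{k-i}.\tag{6}$$

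*Step 1: slack of $q$.* Let $\bar\vartheta=\vartheta_{\lfloor t/h\rfloor}$. Let $\omega_i$ be the maximum of $|\vartheta^{(l)}|$ on $[t-1,t]$ over $i\le l\le\nu$. Substitute (6) into (4), and replace $\vartheta_k$ by $\bar\vartheta$ and $\nabla\vartheta_k$ by $\dot\vartheta(t)$. The first replacement is exact if $j=\nu$ and costs $O(h^2\omega_1)$ otherwise. For $1\le j\le\nu$, we obtain
$$q^{(j)}(t)=(1-\bar\vartheta)p^{(j)}(t)+\big(\bar\vartheta-jh\dot\vartheta(t)\big)p^{(j)}(t-h)+O(h^2\omega_1+h\omega_2).$$

For $t\ge3$, the two weights are nonnegative and sum to $1-jh\lambda\Omega$. The error is $O\big((h+\lambda)h\lambda\Omega\big)$. Fixing $\lambda$ small enough therefore gives slack $h\lambda\Omega/2$.

For $t\le3$, the right side is a convex combination of $p^{(j)}(t)$ and $p^{(j)}(t-h)$, plus $O(h\delta)$. This gives slack $\delta/2\ge h\lambda\Omega/2$. Thus $q$ has slack $h\lambda\Omega/2$ at all times.

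*Step 2: distance from the curve.* At all times, $\omega_1$ and $\vartheta(1-\vartheta)$ are $O(\Omega)$. Put $\Delta(t)=p(t)-p(t-h)$, and let $j\le\nu-2$.

After substitution into (4), the $i$th term of the sum in (6), including the factor $h$, equals $\binom ji\vartheta^{(i)}\Delta^{(j-i)}+O(h^2\Omega)$. For $i=0$, this follows by replacing $\vartheta_k$ with $\vartheta(t)$. For $i\ge1$, it follows from (5). Hence
$$q^{(j)}=(p-\vartheta\Delta)^{(j)}+O(h^2\Omega).$$

Now let $F(t,a)=p(t-ha)-p(t)+a\Delta(t)$ for $a\in[0,1]$. The error bound for linear interpolation gives $\partial_t^jF=O\big(h^2a(1-a)\big)$. Every partial derivative of order at most $\nu-2$ that involves $\partial_a$ is $O(h^2)$. By the chain rule, $F(t,\vartheta(t))$ and its first $\nu-2$ derivatives are $O(h^2\Omega)$. The same therefore holds for
$$e(t)=p\big(t-h\vartheta(t)\big)-q(t).$$

*Step 3: correction.* Apply Lemma 2 to $e$, with $L$ the least multiple of $h$ that is at least $K\sqrt h$. The derivatives of $g$ are $O(h\Omega/K^2)$. For a large constant $K$, the trajectory $q+g$ has slack $h\lambda\Omega/4$. It is within $Ch^2L^{n-2}\le Ch^{1+n/2}$ of $p(t-h\vartheta(t))$. Finally, $\Omega\ge c$ on $[t_1,t_1+2]$. ∎

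We can now prove Theorem 1. Let $p$ be a trajectory showing that $x_0\in\mathcal V_{\epsilon,\delta}(r)$, extended by rest at $r$. If $\delta\ge h$, apply Lemma 3 with $\eta=\delta$. If $\delta<h$, apply Lemma 4, and then apply Lemma 3 with $\eta=ch$ from a sampling instant in $[t_1,t_1+1]$.

In both cases, the vehicle stays within $C\epsilon_*$ of the original curve and comes to rest in time $C\log(1/\delta)$. Since $\epsilon_*\le h^2$, Lemma 1 then moves it to a nearest point $r_0$ of that curve. This move respects $\mathcal Z$ and stays within $C\epsilon_*$ of $r_0$.

For $C_1$ large enough, the whole trajectory is admissible and is at $\bar x_{r_0}$ at step $N$. Thus $(x_0,r_0)\in\Gamma_N$. The rest of the original curve joins $r_0$ to $r$ in $\mathcal R_\epsilon$, so $x_0\in\mathcal D_N(r)$. ∎

### C. Proof of Theorem 2

Let $E$ be the Euler spline of degree $n$ [12], normalized as the $C^{n-1}$ function with
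$$E^{(n)}(t)=(-1)^{\lfloor t\rfloor},\qquad E(t+1)=-E(t).$$

Both constructions below have the following further properties, which Appendix D uses.

**(P)** The function $Z$ is 1-Lipschitz, has a period of at most $2v$, and satisfies $\max Z-\min Z>2w$, with $w\le1$. Along the motion in part A, $\|x(t)-\bar x_{p(t)}\|\le v_0$, where $v_0$ is a small constant that may be prescribed in advance.

#### 1) The case $n=2$

Let $z$ be an axis of order two and let $y$ be another axis. Choose $\alpha>0$ so that $\pm2\alpha$ are admissible inputs for $z$. Fix a small $v>0$, and set
$$Z(y)=\alpha h^2E\big(y/(vh)\big),\qquad w=\alpha h^2/32.$$
Here $E(\theta)=-\theta(1-|\theta|)/2$ for $|\theta|\le1$. The motion in part A uses the inputs $\alpha(-1)^k$ on the axis $z$, so part A and (P) hold.

For part B, put $\theta(t)=(y(t)-vt)/(vh)$, extended by zero to $t<0$. The constraints give $|\ddot\theta|\le C/h$. Suppose that $|\theta|$ first reaches $1/2$ at a time $t^*\le T$. Taylor expansion over a backward step of length $\sqrt h$ gives $|\dot\theta|\le C/\sqrt h$ on $(-\infty,t^*]$.

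Fix an integer $J$. For small $h$, the values of $\theta$ at the last $J$ sampling instants up to $t^*$ have one sign and modulus in $[1/4,1/2]$. At these instants, $|E(\theta)|\ge3/32$ and
$$\big|z_k-(-1)^k\alpha h^2E(\theta(kh))\big|\le\alpha h^2/32.$$
Thus the samples $z_k$ alternate in sign, and $|z_k|\ge\alpha h^2/16$. The inputs $u_k$ of this axis satisfy
$$u_{k-1}+u_k=2(z_{k+1}-2z_k+z_{k-1})/h^2.$$
So $J-2$ consecutive sums $u_{k-1}+u_k$ alternate in sign and have modulus at least $\alpha/2$. Their alternating sum telescopes, which gives $(J-2)\alpha/2\le2\max_k|u_k|$. For a large constant $J$, this contradicts the input bound.

#### 2) The case $n\ge3$

We use a diagonal slalom, in which steering and braking compete for the same input. In the following lemma, the time between steering switches is one and the sampling period is $H$. The function $\tau$ measures progress along the corridor.

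**Lemma 5 (Slalom).** Let $n\ge3$. There are $\eta,H_0\in(0,1)$ and $W_0\ge1$, depending only on $n$, with the following property. Let $1/H$ be an integer, $0<\delta\le H\le H_0$, $W\ge W_0$, and $\bar w=\eta^nH^{1+n/2}$.

Let $\tau,z$ be $C^{n-1}$ functions on $(-\infty,T+1]$ whose $n$th derivatives are constant between consecutive points of $H\mathbb Z$. Suppose that $\tau(t)=t$ and $z(t)=(1-\delta)E(t)$ for $t\le0$. Suppose also that
$$W|\tau^{(n)}|+|z^{(n)}|\le1,$$
and that $|z-(1-\delta)E(\tau)|\le\bar w$ at the points of $H\mathbb Z$. Then $|\tau(t)-t|<H/2$ for all $t\le T$.

*Proof.* In this proof, the constants $C$ depend only on $n$. We require $W_0\ge2\max|E'|$. Given $\eta$, we choose $H_0\le\min\{\eta^2,1/16\}$ so small that $H^n\le\bar w$, which is possible because $n>2$. Define
$$\theta=\tau-t,\qquad M=\sum_{j=0}^{n-1}|\theta^{(j)}|,\qquad g=z-(1-\delta)E(\tau).$$
Let $\varsigma=(-1)^{\lfloor\tau\rfloor}$ be the required steering direction, and let $\rho=1-\varsigma z^{(n)}$ be the input withheld from steering. The input constraint gives
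$$W|\theta^{(n)}|\le\rho\le2.\tag{7}$$
Suppose, for a contradiction, that $M$ first reaches $H/2$ at a time $t^*\le T$.

*Step 1: little input can be withheld.* Assume that $M\le2\mu$ on $(-\infty,a]$, where $H/2\le\mu\le1/16$ and $a\le T+1$. On this interval $\tau$ is increasing. The *switching times* $t_j$, defined by $\tau(t_j)=j\in\mathbb Z$, are spaced between $2/3$ and $2$ apart. The chain rule gives
$$z^{(n)}=g^{(n)}+(1-\delta)\big(\varsigma+E'(\tau)\theta^{(n)}\big)+O(\mu).$$
In particular, $g^{(n)}$ is bounded. Polynomial interpolation at the $n$ most recent points of $H\mathbb Z$ then yields $|g|\le C(\bar w+H^n)\le C\bar w$.

By (7), $|E'(\tau)\theta^{(n)}|\le\rho/2$. Since $\delta\le2\mu$, we obtain
$$0\le\rho\le-2\varsigma g^{(n)}+C\mu.\tag{8}$$

Let $L\le1/4$ and $t_j+2L\le a$. Multiply (8) by $|t-t_j|\,\phi((t-t_j)/L)$, where $\phi\ge0$ is a fixed smooth function equal to one on $[-1,1]$ and supported in $[-2,2]$. On the support, $\varsigma|t-t_j|=\pm(t-t_j)$ is smooth. Integrating by parts $n$ times gives
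$$\int_{|t-t_j|\le L}|t-t_j|\,\rho\,dt\le C\bar wL^{2-n}+C\mu L^2.\tag{9}$$

Similarly, let $I\subset(-\infty,a-L]$ be an interval at distance at least $L$ from all switching times. Use a cutoff that equals one on $I$ and decays within distance $L$. Since $\varsigma$ is constant on its support,
$$\int_I\rho\le C\bar wL^{1-n}+C\mu.\tag{10}$$

Now take $L=\sqrt\mu/4$, and note that $\bar w\le(2\mu)^{1+n/2}$. The right sides of (9) and (10) are at most $C\mu^2$ and $C\mu$, respectively. Splitting at $|t-t_j|=\mu$ and using $\rho\le2$, we deduce from (9) that $\int_{|t-t_j|\le L}\rho\le C\mu$.

An interval of length $2n+2$ is covered by boundedly many intervals of these two kinds. Therefore, if $b+\sqrt\mu\le T+1$,
$$M\le2\mu\ \text{ on }(-\infty,b+\sqrt\mu\,]\quad\Longrightarrow\quad\int_{b-2n-2}^b\rho\le C\mu.\tag{11}$$

*Step 2: the switches stay near the sampling grid.* Let $t_j\le t^*-1$. We have $t_j=j-\theta(t_j)$, with $j\in H\mathbb Z$ and $|\theta(t_j)|<H/2$. Hence the distance from $t_j$ to $H\mathbb Z$ is $\beta=|\theta(t_j)|$.

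On $(t_j-\beta,t_j+\beta)$, the input $z^{(n)}$ has a constant value $u$. So $\rho$ equals $1-u$ on one side of $t_j$ and $1+u$ on the other, and
$$\int_{|t-t_j|\le\beta}|t-t_j|\,\rho\,dt=\beta^2.$$
Apply (9) with $a=t^*$, $\mu=H/2$ and $L=\eta\sqrt H\ge H$. Its right side is at most $C\eta^2H^2$. Thus
$$|\theta(t_j)|\le C\eta H.\tag{12}$$

*Step 3: interpolation.* Let $b\in[t^*,t^*+1]$. The last $n$ switching times up to $t^*-1$ lie in $[b-2n-2,b]$ and are at least $2/3$ apart. At these times, the Taylor polynomial of $\theta$ at $b$ of degree $n-1$ differs from $\theta$ by at most $C\int_{b-2n-2}^b|\theta^{(n)}|$. Its coefficients are bounded by a constant times its values there. By (7) and (12),
$$M(b)\le C\eta H+\frac CW\int_{b-2n-2}^b\rho.\tag{13}$$

*Step 4: doubling.* Estimate (11) needs a bound on $M$ slightly beyond $b$, which we handle by a doubling argument. Put $\mu_i=2^{i-1}H$, and let $b_i$ be the first time at which $M=\mu_i$. Thus $b_0=t^*$. We claim that, for small $\eta$ and large $W_0$,
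$$b_{i+1}\le b_i+\sqrt{\mu_i}\qquad\text{whenever }\mu_i\le1/16.$$

The sum of $\sqrt{\mu_i}$ over these indices is less than one. By induction, we may therefore assume that $b_i+\sqrt{\mu_i}\le t^*+1$. If the claim failed at $i$, then $M\le2\mu_i$ up to time $b_i+\sqrt{\mu_i}$. Estimates (11) and (13) would give
$$\mu_i=M(b_i)\le C(\eta+1/W)\mu_i<\mu_i,$$
which is impossible. This proves the claim.

It follows that $M(b)>1/16$ for some $b\in[t^*,t^*+1]$. But (13) and $\rho\le2$ give $M(b)\le C(\eta+1/W)<1/16$ for small $\eta$ and large $W_0$. This contradiction proves the lemma. ∎

To apply Lemma 5, let axes 1 and 2 have order $n$ and input bounds $|u_i|\le\bar u_i$. Set
$$y=\tfrac12\big(p_1/\bar u_1+p_2/\bar u_2\big),\qquad z=\tfrac12\big(p_1/\bar u_1-p_2/\bar u_2\big).$$
The input bounds become $|y^{(n)}|+|z^{(n)}|\le1$. Fix a small $v>0$, and then a small $a_0\in(0,1]$ with $va_0^{1-n}\ge W_0$. Define
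$$m=\Big\lfloor\frac{a_0}{h+\delta}\Big\rfloor,\qquad H=\frac1m,\qquad W=v(mh)^{1-n}.$$
For small $h$ and $\delta$, we have $mh\le a_0$, $W\ge W_0$, and $\delta\le H\le2(h+\delta)/a_0\le H_0$. Take
$$Z(y)=(1-\delta)(mh)^nE\Big(\frac y{vmh}\Big),\qquad w=(mh)^n\bar w=\eta^nh^nH^{1-n/2}\ge c\,\epsilon_*(h,\delta).$$

The motion in part A has inputs $\pm(1-\delta)\bar u_i$, which switch at multiples of $mh$. Its derivatives of orders $1,\dots,n-1$ are $O(v+a_0)$. So part A holds. Property (P) also holds, because $|Z'|\le\max|E'|/W$ and $\bar w$ is small.

For part B, extend the given trajectory to negative times by the motion in part A. The functions
$$t\mapsto\frac{y(mht)}{vmh},\qquad t\mapsto\frac{z(mht)}{(mh)^n}$$
satisfy the hypotheses of Lemma 5, with $T/(mh)$ in place of $T$. Hence $|y(t)-vt|<vmhH/2=vh/2$ on $[0,T]$. ∎

### D. Proof of Theorem 3

Take $Z$, $w$ and $x_0$ from Theorem 2, with the properties (P). Every admissible trajectory satisfies $|\dot y|\le\bar v$ for a constant $\bar v\ge v$. Let $T$ be the least multiple of $h$ such that
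$$vT\ge\bar vNh+5v,$$
and put $\Lambda=\bar v(T+1)$.

*The environment.* Follow the motion of Theorem 2A until the first sampling instant at which $y\ge\Lambda+2$, and call that position $r$. Then steer to $\bar x_r$ using Lemma 1. If $v_0$ is small enough, this last part has slack $1/2$ and stays in $\{y\ge\Lambda+1\}$. The whole trajectory has slack $\delta$ and duration $O(Nh+1)$.

Choose a box that contains the unit neighborhood of this trajectory. Let $\mathcal O$ be the compact subset of the box on which $y\le\Lambda$ and $|z-Z(y)|\ge w$. Since $Z$ is 1-Lipschitz, the trajectory has distance at least $2cw$ from $\mathcal O$ for some $c\in(0,1)$.

Cover $\mathcal O$ by finitely many open cubes of diameter less than $cw$ with centers in $\mathcal O$, and take these as the obstacles. Then $x_0\in\mathcal V_{\epsilon,\delta}(r)$ whenever $\epsilon\le cw$, and in particular whenever $\epsilon\le cc_2\epsilon_*$. Every point of $\mathcal F$ with $y\le\Lambda$ satisfies $|z-Z(y)|<w$.

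*Infeasibility.* Suppose that $(x_0,r')\in\Gamma_N$. Continue a feasible solution of (3) with the terminal law. This gives an infinite admissible trajectory. By Assumption 2D, its sampled positions from step $N$ onward lie in one convex subset of $\mathcal F$.

Up to time $T+1$ we have $y\le\Lambda$, so Theorem 2B applies. It gives
$$y(T)-y(Nh)\ge vT-vh/2-\bar vNh\ge4v.$$
The segment from $p(Nh)$ to $p(T)$ lies in $\mathcal F\cap\{y\le\Lambda\}$. Hence an affine function stays within $w$ of $Z$ over two full periods.

Such an interval contains two maxima of $Z$ with a minimum between them. The affine function is at least $\max Z-w$ at both maxima, and therefore also at the minimum. There it is at most $\min Z+w$. This contradicts $\max Z-\min Z>2w$. ∎
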